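\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\e}{\mathbb{E}}
\newcommand{\te}{\widetilde{\mathbb{E}}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\hr}{\mathcal{H}}
\newcommand{\mr}{\mathcal{M}}
\newcommand{\vr}{\mathcal{V}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\dd}{\partial}
\newcommand{\hv}{\widehat{v}}
\newcommand{\ty}{\widetilde{Y}}
\newcommand{\dn}[1]{\frac{d#1}{d\nu}}
\newcommand{\tr}{\operatorname{Tr}}

\title{Degenerate Mean Field Games with Affine Dynamics,\\ Best Response Maps and Master Equations}
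\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, with a necessary correction, of the theorem of Bensoussan, Huang, Tang and Yam on classical solutions of degenerate mean field game master equations. The drift is affine in the state and the control, and the diffusion is uncontrolled and affine in the state. The data are $C^3$ in the state and the control and $C^2$ in the distribution. Either the running cost is sufficiently convex in the control, or the costs are convex with a small mean field effect and the dynamics do not depend on the distribution. In both cases the best response map is a contraction on the whole time interval, and all derivatives of the value functional come from one linear-quadratic problem. We obtain the original conclusion on $\pr_2$ whenever its growth estimate for the measure derivatives holds, in particular when the measure gradients of the costs are bounded in their additional variable. Without this condition, we solve the equation uniquely on $\pr_3$, and an example shows that the original statement can fail.
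\end{abstract}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. A player optimizes against a flow of distributions, which in equilibrium is the law of the player's own state. The master equation describes the resulting value as a function of time, state and distribution. For its classical solvability under monotonicity conditions, see Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}, Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, Bansil--M\'esz\'aros--Mou \cite{BMM} and Jackson--M\'esz\'aros \cite{JM}. For constructions through forward-backward stochastic differential equations (FBSDEs), see Carmona--Delarue \cite{CD}, Chassagneux--Crisan--Delarue \cite{CCD}, Bensoussan--Tai--Wong--Yam \cite{BTWY} and, for general models in short time, Mou--Zhang--Zhou \cite{MZZ}.

This paper concerns the games of Bensoussan--Huang--Tang--Yam \cite{BHTY}, whose diffusion may be unbounded and degenerate. Let $(\Omega,\f,\{\f_t\},\mathbb P)$ satisfy the usual conditions and carry an $n$-dimensional $\{\f_t\}$-Brownian motion $B$. We take $\f_0$ atomless, so that every initial law can be realized. Given a flow of distributions $m$ and $\xi\in L^2_{\f_t}$, a player chooses a square-integrable progressive control $v$ with values in $\br^d$ to solve
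\begin{equation}\label{control}
\left\{\begin{aligned}
&\text{minimize } J_{t\xi}(v;m):=\e\Big[\int_t^T f(s,X(s),m(s),v(s))\,ds+g(X(T),m(T))\Big],\\
&dX(s)=b(s,X(s),m(s),v(s))\,ds+\sigma(s,X(s),m(s))\,dB(s),\qquad X(t)=\xi .
\end{aligned}\right.
\end{equation}
Write $Z_{t\xi m}=(Y_{t\xi m},v_{t\xi m})$ for the optimal state and control. The MFG with initial law $\mu=\lr(\xi)$ asks for a flow $m=m^{t,\mu}$ such that
\begin{equation}\label{mfg}
m(s)=\lr(Y_{t\xi m}(s)),\qquad s\in[t,T].
\end{equation}
The value functional is
\begin{equation}\label{value}
V(t,x,\mu):=u(t,x,m^{t,\mu}),\qquad\text{where}\quad u(t,x,m):=\inf_v J_{tx}(v;m).
\end{equation}
Let $\hv(s,x,m,p)$ minimize $v\mapsto p\cdot b(s,x,m,v)+f(s,x,m,v)$, and let $H(s,x,m,p)$ be the minimum. For a functional $U(t,x,\mu)$, put $b_U(t,y,\mu):=b(t,y,\mu,\hv(t,y,\mu,D_xU(t,y,\mu)))$ and
\begin{align*}
\mathscr HU(t,x,\mu)&:=H(t,x,\mu,D_xU(t,x,\mu))+\tfrac12\tr\big[(\sigma\sigma^\top)(t,x,\mu)D_x^2U(t,x,\mu)\big],\\
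\mathscr IU(t,x,\mu)&:=\int\Big\{b_U(t,y,\mu)\cdot D_y\dn U(t,x,\mu)(y)\\
&\qquad\qquad+\tfrac12\tr\Big[(\sigma\sigma^\top)(t,y,\mu)D_y^2\dn U(t,x,\mu)(y)\Big]\Big\}\mu(dy).
\end{align*}
The master equation is
\begin{equation}\label{master}
\dd_tU+\mathscr HU+\mathscr IU=0\quad\text{for }t\in[0,T),\qquad U(T,x,\mu)=g(x,\mu).
\end{equation}

The main result of \cite{BHTY}, Theorem 6.1, states that $V$ is the unique classical solution of \eqref{master}. Its proof applies the continuation method of Hu--Peng \cite{HP} to two nonlinear systems of FBSDEs and to nine linear systems for their Jacobian and Hessian flows. The sequel \cite{BHTY2} treats nonlinear drifts by the same scheme. We replace this scheme by three observations.
\begin{enumerate}
\item The difference of two optimal pairs solves a linear-quadratic problem \emph{exactly}. The solution operator depends continuously on the coefficients. Hence the existence, boundedness and continuity of derivatives follow together.
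\item The hypotheses make the best response map a strict contraction in a weighted $L^2$ metric. In the convex case, this holds for every $T$ and also at equality in the small mean field effect condition.
\item For a fixed flow, the law of the optimal state is linear in the initial law. One Neumann series then writes $V(t,x,\mu')-V(t,x,\mu)$ as an integral against $\mu'-\mu$, and we read off the linear functional derivative.
\end{enumerate}
From stochastic analysis we use only It\^o's formula and the well-posedness and moment estimates of forward SDEs with Lipschitz coefficients, including those of McKean--Vlasov type. We use no result of \cite{BHTY} and no theory of backward equations.

The statement of \cite[Theorem 6.1]{BHTY} needs a correction. Example~\ref{ex} satisfies all its hypotheses, but the asserted bound on the measure derivatives fails and $\dd_tV$ is discontinuous on $\pr_2$. For costs that are $C^2$ in the distribution, as announced in \cite{BHTY}, Theorem~\ref{thm:main} gives the entire original conclusion whenever that bound holds, and a condition on the costs that guarantees the bound. In the remaining cases it gives unique solvability for laws with a finite third moment. Remark~\ref{rk:compare} compares the two statements in detail.

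Several ingredients are borrowed. The variational form of the optimality condition is classical \cite{Ben}; Meynard \cite{Mey} uses it for monotone MFGs. Solving an MFG by contraction under a smallness condition goes back to \cite{HMC}, and the exponential weight is Bielecki's device. Our use of Young's inequality in the convex case adapts the monotonicity computation in \cite{BHTY}. Separating the initial point from the initial law follows Buckdahn--Li--Peng--Rainer \cite{BLPR} and \cite{CCD}, and linearizing along a signed measure follows \cite{CDLL}. Differentiation through exact increments is the idea of Hadamard and Carath\'eodory. Higher moments from a Lipschitz feedback, the chain rule along a flow of laws, and verification are standard tools \cite{CD}; we prove the versions we need.

Section~\ref{sec:opt} solves Problem \eqref{control} and MFG \eqref{mfg}. Section~\ref{sec:der} studies the dependence of the optimal pair on $(x,\mu)$. Section~\ref{sec:V} gives the regularity of $V$, and Section~\ref{sec:master} contains the main theorem and the example. The proofs are in Appendices~\ref{app:opt}--\ref{app:master}.

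\subsection{Notations}

Let $\pr_k$ be the space of laws on $\br^n$ with a finite $k$-th moment, with the Wasserstein metric $W_k$, and put $|m|_2:=W_2(m,\delta_0)$. If $\xi\in L^2_{\f_0}$ and $\mu_j\to\lr(\xi)$ in $\pr_2$, there are $\xi_j$ of law $\mu_j$ with $\xi_j\to\xi$ in $L^2_{\f_0}$. To see this, approximate $\xi$ by a simple variable and realize an optimal coupling on its atomless level sets.

The linear functional derivative of $\phi:\pr_2\to\br$ is a continuous function $\dn\phi(m)(y)$, of at most quadratic growth in $y$ locally uniformly in $m$, such that
\[
\frac{d}{d\epsilon}\phi(m+\epsilon(m'-m))\Big|_{\epsilon=0+}=\int\dn\phi(m)\,d(m'-m),\qquad m,m'\in\pr_2 .
\]
We normalize it to vanish at $y=0$. Integration gives
\begin{equation}\label{flat}
\phi(m')-\phi(m)=\int_0^1\!\!\int\dn\phi(m+\theta(m'-m))(y)\,(m'-m)(dy)\,d\theta .
\end{equation}

To treat the running and terminal costs together, put $z=(x,v)$ and
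\[
\rho:=ds+\delta_T\ \text{ on }[0,T],\qquad
F(s,z,m):=\begin{cases}f(s,x,m,v),&s<T,\\ g(x,m),&s=T.\end{cases}
\]
We write $L^p$ for $L^p(\rho\otimes\mathbb P)$. The progressive processes in $L^2$, of any fixed dimension, form a Hilbert space $(\hr,\langle\cdot,\cdot\rangle,\|\cdot\|)$. The flows of laws form the complete metric space $\mr:=L^2(\rho;\pr_2)$, and $\|m\|^2:=\int|m(s)|_2^2\,\rho(ds)$. A process started at $t$ is set to $0$ before $t$, and its law to $\delta_0$. The notation $F(Z,m)$ means the process $F(s,Z(s),m(s))$, and a tilde marks an independent copy.

Two elementary facts are used repeatedly. First, a sequence converging in $L^p$ or in $\mr$ has a subsequence that converges almost everywhere and is dominated in the same space. Dominated convergence is applied along such subsequences. Second, if operators $\Lambda_j$ converge strongly to an invertible $\Lambda$ and have uniformly bounded inverses, then
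\begin{equation}\label{inverse}
\Lambda_j^{-1}-\Lambda^{-1}=\Lambda_j^{-1}(\Lambda-\Lambda_j)\Lambda^{-1}\to0\quad\text{strongly}.
\end{equation}

\section{Optimality systems}\label{sec:opt}

We make the following assumptions.

\smallskip\noindent\textbf{(H1)} The drift and the columns of the diffusion are
\[
b=b_0(s,m)+b_1(s)x+b_2(s)v,\qquad \sigma^j=\sigma_0^j(s,m)+\sigma_1^j(s)x,
\]
with continuous coefficients. The matrices $b_1,b_2,\sigma_1^j$ are bounded by $L$. The derivatives $D_y\dn{}$ and $D_y^2\dn{}$ of $b_0$ and $\sigma_0^j$ exist, are continuous and are bounded by $L$.

\smallskip\noindent\textbf{(H2)} The costs $f,g$ are continuous, and $|F|\le L(1+|z|^2+|m|_2^2)$. Their derivatives
\[
D_z^2,\quad D_z^3,\quad D_y\dn{}D_z,\quad D_y^2\dn{}D_z,\quad D_y\dn{},\quad D_y^2\dn{}
\]
exist and are continuous. Each $(x,v)$-block of the first four is bounded by $L$, and $D_y\dn F$ is $L$-Lipschitz in $(m,y)$. The constants $L_x,L_v,L_g\le L$ bound $D_y\dn{}D_xf$, $D_y\dn{}D_vf$ and $D_y\dn{}D_xg$, respectively.

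\smallskip\noindent\textbf{(H3)} We have $D_v^2f\ge2\lambda_vI$ with $\lambda_v\ge c(L,T)$, the constant defined in \eqref{threshold}.

\smallskip\noindent\textbf{(H3$'$)} The coefficients $b_0,\sigma_0$ do not depend on $m$, and
\begin{gather*}
D_z^2f\ge\operatorname{diag}(2\lambda_xI,2\lambda_vI),\qquad D_x^2g\ge2\lambda_gI,\\
\lambda_v>0,\qquad \lambda_x\ge\frac{L_v^2}{8\lambda_v}+\frac{L_x}2,\qquad\lambda_g\ge\frac{L_g}2 .
\end{gather*}

\emph{All statements below assume (H1), (H2), and one of (H3) and (H3$'$).} The dimensions are fixed. We write $\beta:=(b_0,\sigma_0^1,\dots,\sigma_0^n)$, and $C$ for constants depending on $L,T,\lambda_v$ and $\max_s|\beta(s,\delta_0)|$.

A function $\phi$ with a $C$-Lipschitz gradient satisfies $|D\phi(0)|\le 2r^{-1}\sup_{|a|\le r}|\phi(a)|+Cr$. Apply this to $F(s,\cdot,m)$ with $r=1+|m|_2$. Apply it also to $a\mapsto F(s,z,\delta_a)$, whose gradient is $D_y\dn F(s,z,\delta_a)(a)$, with $r=1+|z|$. This gives, with $\ell=1$,
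\begin{equation}\label{growth}
|D_zF|\le C(1+|z|+|m|_2),\qquad \Big|D_y\dn F\Big|\le C(1+|z|+|m|_2+\ell|y|).
\end{equation}
The gradient $D_zf$ is continuous, as a uniform limit of difference quotients. By strong convexity, $\hv$ is therefore continuous, and it is Lipschitz in $(x,m,p)$. The next condition is used only where it is named, and $C$ then depends on its constant too.

\smallskip\noindent\textbf{(H4)} Estimate \eqref{growth} holds with $\ell=0$.

\begin{remark}
Since (H2) forces $\lambda_v\le L/2$, a threshold that is too large would make (H3) empty. Ours is explicit and is $O(\sqrt T)$ as $T\to0$. Thus (H3) covers every $\lambda_v>0$ in short time.
\end{remark}

Let $\vr_t\subset\hr$ be the space of controls vanishing outside $[t,T)$, and let $\pi_t$ be multiplication by $\mathbf 1_{[t,T)}$. For $\xi\in L^2_{\f_t}$, $\gamma=(\gamma^0,\dots,\gamma^n)\in\hr$ and $v\in\vr_t$, solve
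\begin{equation}\label{linear}
dX=(\gamma^0+b_1X+b_2v)\,ds+\sum_{j=1}^n(\gamma^j+\sigma_1^jX)\,dB^j,\qquad X(t)=\xi .
\end{equation}
Then $(X,v)=A_t(\xi,\gamma)+Sv$, where $A_t$ and $S:\vr_0\to\hr$ are bounded linear operators and $S$ does not depend on $t$. We call
\[
Q[Z,Z';m]:=\int_0^1D_z^2F(Z+\theta(Z'-Z),m)\,d\theta
\]
an \emph{averaged Hessian}. These processes are uniformly bounded, and we give them the topology of convergence in measure. They depend continuously on $(Z,Z',m)\in\hr\times\hr\times\mr$.

The flow enters the optimality condition only through $G:=(\beta,D_zF)$. Consider a pair of processes $(\gamma,r)$ of the same dimensions, with $r=(r^x,r^v)$. We say that it is \emph{dominated} by a deterministic $\eta\in L^2(\rho)$ if
\[
|\gamma^j|\le L\eta,\quad |r^x|\le L_x\eta,\quad |r^v|\le L_v\eta\quad\text{on }[0,T),\qquad |r(T)|\le L_g\eta(T),
\]
and if, in the case (H3$'$), also $\gamma=0$. By \eqref{flat}, the pair $G(Z,m')-G(Z,m)$ is dominated by $W_2(m(\cdot),m'(\cdot))$. The following lemma contains the only linear problem that we solve.

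\begin{lemma}\label{lem:R}
Let $Q$ be an averaged Hessian. For $\xi\in L^2_{\f_t}$ and $(\gamma,r)\in\hr$, there is a unique $\zeta=:R_{tQ}(\xi;\gamma,r)$ such that
\[
\zeta\in A_t(\xi,\gamma)+S\vr_t,\qquad Q\zeta+r\perp S\vr_t .
\]
\begin{enumerate}
\item[(i)] The map $R_{tQ}$ is linear, with norm at most $C$. On $L^2_{\f_0}\times\hr$ it is strongly continuous in $(t,Q)$.
\item[(ii)] There are $q<1$ and a weight $w$ on $[0,T]$, bounded above and away from zero and independent of $(t,Q)$, with the following property. If $(\gamma,r)$ is dominated by $\eta$, then the state component $R^x$ of $R$ satisfies
\[
\|R^x_{tQ}(0;\gamma,r)\|_w\le q\|\eta\|_w,\qquad\text{where }\|X\|_w^2:=\e\int w|X|^2d\rho .
\]
\end{enumerate}
\end{lemma}

\subsection{Well-posedness of Problem (\ref{control})}

\begin{lemma}\label{lem:Z}
For $\xi\in L^2_{\f_t}$ and $m\in\mr$, Problem \eqref{control} has a unique optimal pair $Z=Z_{t\xi m}$. It is characterized by
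\begin{equation}\label{foc}
Z\in A_t(\xi,\beta(m))+S\vr_t,\qquad D_zF(Z,m)\perp S\vr_t .
\end{equation}
If $Z'=Z_{t\xi'm'}$ and $Q=Q[Z,Z';m']$, then
\begin{equation}\label{secant}
Z'-Z=R_{tQ}\big(\xi'-\xi;\,G(Z,m')-G(Z,m)\big).
\end{equation}
The pair $Z_{t\xi m}$ is $C$-Lipschitz in $(\xi,m)$, has norm at most $C(1+\|\xi\|_{L^2(\Omega)}+\|m\|)$, and is continuous on $[0,T]\times L^2_{\f_0}\times\mr$. The derivatives
\begin{equation}\label{DZ}
\dd_{x_i}Z_{txm}=R_{tQ_x}(e_i;0,0),\qquad Q_x:=D_z^2F(Z_{txm},m),
\end{equation}
exist in $\hr$, and they are bounded and continuous in $(t,x,m)$.
\end{lemma}

\begin{lemma}\label{lem:u}
The functions $u,D_xu,D_x^2u$ exist and are continuous on $[0,T]\times\br^n\times\mr$. The gradient $D_xu$ is $C$-Lipschitz in $(x,m)$, and $|u|+|D_xu|^2\le C(1+|x|^2+\|m\|^2)$. For $(Y,v)=Z_{t\xi m}$ and $s\in[t,T]$, the restriction of $(Y,v)$ to $[s,T]$ is optimal from $(s,Y(s))$. Moreover, with $\mu=\lr(\xi)$,
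\begin{gather}
J_{t\xi}(v;m)=\e\,u(t,\xi,m),\qquad \lr(Y(s))=\int\lr(Y_{tym}(s))\,\mu(dy),\label{mix}\\
v(s)=\hv\big(s,Y(s),m(s),D_xu(s,Y(s),m)\big)\quad\text{a.e. on }[t,T)\times\Omega.\label{feedback}
\end{gather}
\end{lemma}

\subsection{Well-posedness of MFG (\ref{mfg})}

By \eqref{mix}, the best response $\Phi_{t\mu}(m):=\lr(Y_{t\xi m}(\cdot))$ depends on $\xi$ only through $\mu$.

\begin{lemma}\label{lem:mfg}
The map $\Phi_{t\mu}$ is a $q$-contraction of $\mr$ for the metric $\mathbf d(m,m'):=\|W_2(m(\cdot),m'(\cdot))\|_w$. Hence MFG \eqref{mfg} has a unique solution $m^{t,\mu}\in\mr$. It is continuous in $(t,\mu)$ and $C$-Lipschitz in $\mu$, and $\|m^{t,\mu}\|\le C(1+|\mu|_2)$. Its version given by \eqref{mfg} is continuous on $[t,T]$ and satisfies
\begin{equation}\label{flow}
V(s,x,m^{t,\mu}(s))=u(s,x,m^{t,\mu}),\qquad s\in[t,T].
\end{equation}
\end{lemma}

\section{Derivatives of the optimal pair in $(x,\mu)$}\label{sec:der}

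We begin with the second derivatives in the initial point.

\begin{theorem}\label{thm:x}
The difference quotients of $Z=Z_{txm}$ in $x_i$ converge to $\dd_iZ$ in $L^4$, and $\dd_iZ\in L^4$ is bounded and continuous in $(t,x,m)$. The second derivatives
\begin{equation}\label{DDZ}
\dd_{ij}Z=R_{tQ_x}\big(0;0,D_z^3F(Z,m)[\dd_iZ,\dd_jZ]\big)
\end{equation}
exist in $\hr$, and they are bounded and continuous in $(t,x,m)$.
\end{theorem}

We next compare two equilibria. Let $\alpha=(t,x,\xi,\xi')\in[0,T]\times\br^n\times L^2_{\f_0}\times L^2_{\f_0}$, let $\mu,\mu'$ be the laws of $\xi,\xi'$, and put
\begin{gather*}
m:=m^{t,\mu},\qquad m':=m^{t,\mu'},\qquad N:=1+|x|+|\mu|_2+|\mu'|_2,\\
Z=(Y,v):=Z_{t\xi m},\quad Z'=(Y',v'):=Z_{t\xi m'},\quad \Theta:=Z_{txm},\quad\Theta':=Z_{txm'} .
\end{gather*}
These flows and processes are continuous in $\alpha$ and have norm at most $CN$. Note that $Y$ and $Y'$ start from the \emph{same} variable $\xi$. Thus \eqref{mfg} and \eqref{mix} give
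\begin{equation}\label{split}
m'(s)-m(s)=\big[\lr(Y'(s))-\lr(Y(s))\big]+\int\lr(Y_{tym'}(s))\,(\mu'-\mu)(dy).
\end{equation}

A \emph{kernel of size $M$} is a Banach-space-valued map $k(\alpha,y)$ with $k(\alpha,0)=0$, such that $k,D_yk,D_y^2k$ exist and are jointly continuous, and both derivatives have norm at most $CM$. We write $k[\mu'-\mu]:=\int k(\alpha,y)(\mu'-\mu)(dy)$.

\begin{lemma}\label{lem:split}
Let $\ell\in\{0,1\}$ be such that \eqref{growth} holds. For $h\in\{F,G\}$ and $\Xi\in\{Z,\Theta\}$,
\begin{equation}\label{increment}
h(\Xi,m')-h(\Xi,m)=K_{h\Xi}(Y'-Y)+k_{h\Xi}[\mu'-\mu],
\end{equation}
where the linear operators $K_{h\Xi}$ are strongly continuous in $\alpha$, and the following hold.
\begin{enumerate}
\item[(i)] $K_{G\Xi}X\in\hr$ is dominated by $(\e|X(\cdot)|^2)^{1/2}$, and $k_{G\Xi}$ is an $\hr$-valued kernel of size $1$.
\item[(ii)] $K_{F\Xi}:\hr\to L^1$ has norm at most $CN$, and $k_{F\Xi}$ is an $L^1$-valued kernel of size $N+\ell|y|$.
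\end{enumerate}
\end{lemma}

The contraction estimate now allows us to solve for $Y'-Y$.

\begin{theorem}\label{thm:mu}
There are $\hr$-valued kernels $k_Y,k_\Theta$ of size $1$ such that
\[
Y'-Y=k_Y[\mu'-\mu],\qquad \Theta'-\Theta=k_\Theta[\mu'-\mu].
\]
\end{theorem}

\section{Regularity of the value functional}\label{sec:V}

For $\ell\in\{0,1\}$, let $\cl_\ell$ be the class of continuous functionals $U$ on $[0,T]\times\br^n\times\pr_2$ with the following properties. The derivatives $D_xU$, $D_x^2U$, $D_y\dn U$ and $D_y^2\dn U$ exist and are jointly continuous. For some constant $C$, the gradient $D_xU$ is $C$-Lipschitz in $(x,\mu)$, and
\begin{gather}
|U|+|D_xU|^2\le C(1+|x|^2+|\mu|_2^2),\qquad |D_x^2U|\le C,\notag\\
\Big|D_y\dn U\Big|+\Big|D_y^2\dn U\Big|\le C(1+|x|+|\mu|_2+\ell|y|).\label{class}
\end{gather}

\begin{theorem}\label{thm:V}
We have $V\in\cl_1$. If (H4) holds, then $V\in\cl_0$.
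\end{theorem}

For $U\in\cl_\ell$, the drift $b_U$ is continuous and is Lipschitz in $(y,\mu)$. If $\lr(\xi)\in\pr_{2+\ell}$, the equation
\begin{equation}\label{mkv}
dY=b_U(s,Y,m(s))\,ds+\sigma(s,Y,m(s))\,dB,\qquad m(s)=\lr(Y(s)),\quad Y(t)=\xi,
\end{equation}
therefore has a unique solution, and $\e\sup_s|Y(s)|^{2+\ell}<\infty$. The next chain rule gives both the time derivative of $V$ and uniqueness.

\begin{lemma}\label{lem:chain}
Let $U\in\cl_\ell$. Then $\mathscr IU$ is continuous on $[0,T]\times\br^n\times\pr_{2+\ell}$. For the flow in \eqref{mkv} and $s\in[t,T)$,
\[
\lim_{\epsilon\downarrow0}\frac{U(s+\epsilon,x,m(s+\epsilon))-U(s+\epsilon,x,m(s))}{\epsilon}=\mathscr IU(s,x,m(s)).
\]
\end{lemma}

\section{Master equation}\label{sec:master}

\begin{theorem}\label{thm:main}
Assume (H1), (H2), and either (H3) or (H3$'$).
\begin{enumerate}
\item[(i)] Suppose that (H4) holds or, more generally, that $V$ satisfies \eqref{class} with $\ell=0$. Then $\dd_tV$ exists and is continuous on $[0,T]\times\br^n\times\pr_2$, and $V$ is the unique element of $\cl_0$ that solves \eqref{master} for all $\mu\in\pr_2$.
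\item[(ii)] Without any further condition, $\dd_tV$ exists and is continuous on $[0,T]\times\br^n\times\pr_3$, and $V$ is the unique element of $\cl_1$ that solves \eqref{master} for all $\mu\in\pr_3$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rk:compare}
The conclusion of (i) is that of \cite[Theorem 6.1]{BHTY}, in both of its regimes. That paper also requires $\dn V(t,x,\mu)\in L^2(\mu)$, which follows from \eqref{class} with $\ell=0$. Our standing assumptions are its (A1$'$), (A2$'$), (A4), and (A3) or (A3$'$). Two points need comment.

First, (H2) lists the existence and continuity of $D_y\dn{}$ and $D_y^2\dn{}$ of the costs. This $C^2$ regularity is announced in the abstract of \cite{BHTY} and used in its Theorem 5.2, but the second derivatives are missing from its list (A2$'$). They cannot be omitted: for $b=\sigma=0$, $f=|v|^2+\int\varphi_1\,dm$ and $g=\int\varphi_2\,dm$, one has $V=\int((T-t)\varphi_1+\varphi_2)\,d\mu$.

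Second, \cite{BHTY} asserts \eqref{class} with $\ell=0$ without assuming (H4). At $t=T$, this assertion already contains (H4) for $g$. The example below shows that changing the growth estimate alone does not repair the statement.
\end{remark}

\begin{remark}
The third moment in (ii) serves only to integrate $|\sigma|^2|D_y^2\dn V|$. This product is $O(1+|y|^2)$ if $\sigma_1=0$. The same is true if $D_z^3F=0$, because then $\dd_{ij}Z=0$, and \eqref{Dk} and \eqref{kV} bound $D_y^2\dn V$ uniformly in $y$. In these two cases, which include the linear-quadratic models, the proof gives \eqref{master} on all of $\pr_2$ without (H4).
\end{remark}

\begin{example}\label{ex}
Let $n=d=1$, $T=2$, $b=b_2(s)v$ and $\sigma=\sigma_1(s)x$, with $\sigma_1(s)=(1-s)_+^{1/32}$. Let $b_2$ be continuous and zero on $[0,1]$, with $\int_1^2b_2^2\,ds=1$. Take
\[
f=\tfrac12v^2,\qquad g(x,m)=\tfrac12x^2+\cos x+\int\varphi\,dm,
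\]
where $\varphi$ is smooth and equals $|x|\sin\sqrt{|x|}$ for $|x|\ge1$. Then $\varphi$ grows linearly and $\varphi''$ is bounded. So (H1), (H2), (H3$'$) and the hypotheses of \cite[Theorem 6.1]{BHTY} hold, with $\lambda_v=\frac12$ and $L_x=L_v=L_g=\lambda_x=\lambda_g=0$.

A player at $y$ at time $1$ moves to the minimizer $P(y)$ of $\frac12(x-y)^2+\frac12x^2+\cos x$. Thus $P$ is the inverse of $x\mapsto2x-\sin x$. Put $\psi:=\varphi\circ P$ and $M_t:=\exp(\int_t^1\sigma_1\,dB-\frac12\int_t^1\sigma_1^2\,ds)$. For $t\le1$,
\[
V(t,0,\mu)=1+\int\e\,\psi(yM_t)\,\mu(dy).
\]
If $\mu$ has finite support and $t<1$, It\^o's formula gives
\[
\dd_tV(t,0,\mu)=-\tfrac12\sigma_1(t)^2\int y^2\,\e\big[M_t^2\psi''(yM_t)\big]\,\mu(dy).
\]

Choose $x_j\in\frac\pi2+2\pi\mathbb N$ with $x_j\to\infty$ and $\cos\sqrt{x_j}\to1$, and let $y_j:=2x_j-1$. At $y_j$ we have $P=x_j$, $P'=\frac12$ and $P''=-\frac18$, and $\varphi'(x_j)\sim\frac12\sqrt{x_j}$. Hence $D_y\dn V(1,0,\mu)(y_j)=\psi'(y_j)\to\infty$, so $V\notin\cl_0$.

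Moreover, $|\psi''(y)|\le C(1+|y|)^{1/2}$, and $\psi''(y_j+\epsilon_j)/\sqrt{x_j}\to-\frac1{16}$ whenever $\epsilon_j\to0$. Let
\[
t_j:=1-y_j^{-2},\qquad \mu_j:=(1-y_j^{-9/4})\delta_0+y_j^{-9/4}\delta_{y_j}.
\]
Then $\mu_j\to\delta_0$ in $\pr_2$, and $y_j(M_{t_j}-1)\to0$ in $L^2(\Omega)$. By uniform integrability,
\[
\dd_tV(t_j,0,\mu_j)\sim\tfrac1{32}\,y_j^{-1/8}\,y_j^{-9/4}\,y_j^2\sqrt{x_j}\sim\tfrac{1}{32\sqrt2}\,y_j^{1/8}\to\infty .
\]
So $V$ has no continuous time derivative on $[0,T]\times\br\times\pr_2$.
\end{example}

\appendix

\section{Proof of Statements in Section~\ref{sec:opt}}\label{app:opt}

\subsection{Proof of Lemma~\ref{lem:R}}

Put $C_0:=1+3L+2nL^2$. If $v=0$ and $|\gamma^j|\le L\eta$ in \eqref{linear}, It\^o's formula gives
\begin{equation}\label{ito}
\frac{d}{ds}\e|X|^2\le C_0\big(\e|X|^2+\eta^2\big).
\end{equation}
Let $\Psi(\tau,s)$ be the fundamental matrix of the homogeneous equation. The state component of $Sv$ is
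\begin{equation}\label{S}
X^v(\tau)=\int_0^\tau\Psi(\tau,s)b_2(s)v(s)\,ds .
\end{equation}
By \eqref{ito} with $\eta=0$, we have $\|X^v\|\le\kappa\|v\|$, where $\kappa:=Le^{C_0T}\sqrt{T(1+T)}$. Define
\begin{equation}\label{threshold}
w_T:=\frac{e^{-5C_0T}}{4C_0},\qquad c(L,T):=\frac{12L\kappa(1+\kappa)}{\sqrt{w_T}} .
\end{equation}
In both cases,
\begin{equation}\label{coercive}
\langle QSv,Sv\rangle\ge\lambda_v\|v\|^2,\qquad v\in\vr_0 .
\end{equation}
Under (H3$'$) this is immediate. Under (H3), the left side is at least $(2\lambda_v-2L\kappa-L\kappa^2)\|v\|^2$, and $2L\kappa+L\kappa^2\le c(L,T)$.

\emph{Solvability and (i).} The symmetric operator $\Lambda:=\pi_tS^*QS\pi_t+\lambda_v(I-\pi_t)$ on $\vr_0$ is at least $\lambda_vI$. So the unique solution is
\[
\zeta=A_t(\xi,\gamma)-S\Lambda^{-1}\pi_tS^*\big(QA_t(\xi,\gamma)+r\big).
\]
Multiplication by $Q$ and by $\mathbf 1_{[t,T)}$ is strongly continuous, by dominated convergence. By \eqref{inverse}, so is $\Lambda^{-1}$. Finally, let $t<t'$ and $A_t(\xi,\gamma)=(X,0)$. On $[t',T]$, the difference $A_t(\xi,\gamma)-A_{t'}(\xi,\gamma)$ solves the homogeneous equation from $X(t')-\xi$, which tends to zero in $L^2(\Omega)$ as $t'-t\to0$. The contribution of $[t,t')$ to its norm also tends to zero. Thus $A_t$ is strongly continuous, and (i) follows.

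\emph{(ii) under (H3$'$).} Here $\gamma=0$, so $\zeta=(X,v)=Sv$ and $\langle Q\zeta+r,\zeta\rangle=0$. Let $\chi:=\frac{L_v^2}{4\lambda_v}+\frac{L_x}2$ on $[0,T)$, and $\chi(T):=\frac{L_g}2$. For $s<T$, Young's inequality and $2\lambda_x-\frac{L_x}2\ge\chi$ give
\[
(Q\zeta+r)\cdot\zeta\ge2\lambda_v|v|^2+2\lambda_x|X|^2-L_v\eta|v|-L_x\eta|X|\ge\lambda_v|v|^2+\chi(|X|^2-\eta^2).
\]
At $s=T$, the left side is at least $L_g|X|^2-L_g\eta|X|\ge\chi(|X|^2-\eta^2)$. Integrate, and use $\|X\|\le\kappa\|v\|$:
\[
\e\int\Big(\chi+\frac{\lambda_v}{\kappa^2}\Big)|X|^2d\rho\le\int\chi\eta^2d\rho .
\]
This is (ii), with $w:=\chi+\lambda_v/\kappa^2$ and $q^2:=\max(\chi/w)<1$.

\emph{(ii) under (H3).} Let $w(s):=e^{-5C_0s}$ for $s<T$ and $w(T):=w_T$, so that $w_T\le w\le1$. Write $\zeta=(X^\gamma,0)+Sv$, where $(X^\gamma,0)=A_t(0,\gamma)$. By \eqref{ito},
\[
\frac d{ds}\big(e^{-5C_0s}\,\e|X^\gamma|^2\big)\le C_0e^{-5C_0s}\big(\eta^2-4\e|X^\gamma|^2\big).
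\]
Integration gives $\|X^\gamma\|_w\le\frac12\|\eta\|_w$. Consequently
\[
\|Q(X^\gamma,0)+r\|\le2L\|X^\gamma\|+2L\|\eta\|\le3Lw_T^{-1/2}\|\eta\|_w .
\]
By \eqref{coercive},
\[
\lambda_v\|v\|^2\le-\langle Q(X^\gamma,0)+r,Sv\rangle\le3Lw_T^{-1/2}(1+\kappa)\|\eta\|_w\|v\| .
\]
By \eqref{threshold}, $\|X^v\|_w\le\kappa\|v\|\le\frac14\|\eta\|_w$. So (ii) holds with $q=\frac34$. \qed

\subsection{Proof of Lemma~\ref{lem:Z}}

With $Z=A_t(\xi,\beta(m))+Sv$, the cost is $J_{t\xi}(v;m)=\e\int_{[t,T]}F(Z,m)\,d\rho$. It is $C^1$ on $\vr_t$, with gradient
\[
\nabla J_{t\xi}(v;m)=\pi_tS^*D_zF(Z,m).
\]
By \eqref{coercive}, $\langle\nabla J(v')-\nabla J(v),v'-v\rangle\ge\lambda_v\|v'-v\|^2$. So $J$ is strongly convex and has a unique minimizer, characterized by \eqref{foc}. Also,
\begin{equation}\label{residual}
\lambda_v\|v_{t\xi m}-v\|\le\|\nabla J_{t\xi}(v;m)\|,\qquad v\in\vr_t .
\end{equation}
Taking $v=0$ gives the growth bound. Now apply \eqref{residual} at time $t'$ to $v=\pi_{t'}v_{t\xi m}$. As $t'\to t$, the right side tends to $\|\nabla J_{t\xi}(v_{t\xi m};m)\|=0$. This proves continuity in $t$.

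Subtract the conditions \eqref{foc} for $Z'$ and $Z$, and use
\[
D_zF(Z',m')-D_zF(Z,m)=Q(Z'-Z)+D_zF(Z,m')-D_zF(Z,m).
\]
This gives \eqref{secant}, hence the Lipschitz bound and joint continuity. For $x'=x+\epsilon e_i$, identity \eqref{secant} reads $\epsilon^{-1}(Z_{tx'm}-Z_{txm})=R_{tQ}(e_i;0,0)$, and $Q\to Q_x$ as $\epsilon\to0$. Lemma~\ref{lem:R}(i) gives \eqref{DZ} and the last assertion. \qed

\subsection{Proof of Lemma~\ref{lem:u}}

Let $Z=Z_{txm}$. Since $\dd_iZ-A_t(e_i,0)\in S\vr_t$, the chain rule and \eqref{foc} give
\begin{equation}\label{Du}
\dd_iu=\langle D_zF(Z,m),A_t(e_i,0)\rangle,\qquad \dd_{ij}u=\langle Q_x\dd_jZ,A_t(e_i,0)\rangle .
\end{equation}
The regularity and bounds of $u$ now follow from Lemma~\ref{lem:Z}. Since $\vr_s\subset\vr_t$, the restriction of an optimal pair to $[s,T]$ satisfies \eqref{foc} from $(s,Y(s))$, so it is optimal.

By \eqref{S} and Fubini's theorem, the gradient of $J$ at any admissible pair $Z$ equals $D_vf+b_2^\top p$ on $[t,T)$, where
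\[
p(s):=\e\Big[\int_{[s,T]}\Psi(\tau,s)^\top D_xF(\tau,Z(\tau),m(\tau))\,\rho(d\tau)\,\Big|\,\f_s\Big].
\]
First let $\xi=x$. Minimize $J$ over the closed subspace of controls adapted to the increments of $B$ after $t$. The formula for $p$ shows that the gradient at this minimizer lies in that subspace. It is also orthogonal to the subspace, so it vanishes. Hence this minimizer is $v_{txm}$. It follows that $Z_{txm}$ is independent of $\f_t$ and that $p(t)$ is deterministic. By \eqref{Du}, $p(t)=D_xu(t,x,m)$.

Next let $\xi=\sum_ix_i\mathbf 1_{E_i}$, for a finite partition with $E_i\in\f_t$. The pair $\sum_i\mathbf 1_{E_i}Z_{tx_im}$ is admissible and has zero gradient, so it equals $Z_{t\xi m}$. This gives \eqref{mix} and $p(t)=D_xu(t,\xi,m)$ for simple $\xi$. By the Lipschitz bound, these identities extend to all $\xi\in L^2_{\f_t}$.

Applying the last identity from $(s,Y(s))$ gives $p(s)=D_xu(s,Y(s),m)$. The equation $D_vf+b_2^\top p=0$ is then \eqref{feedback}. \qed

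\subsection{Proof of Lemma~\ref{lem:mfg}}

By \eqref{secant} and Lemma~\ref{lem:R}(ii),
\[
\mathbf d(\Phi_{t\mu}(m),\Phi_{t\mu}(m'))\le\|Y_{t\xi m'}-Y_{t\xi m}\|_w\le q\,\mathbf d(m,m').
\]
Banach's theorem gives $m^{t,\mu}$, and $(1-q)\mathbf d(m^{t,\mu},m)\le\mathbf d(\Phi_{t\mu}(m),m)$ for every $m\in\mr$. The choice $m\equiv\delta_0$ gives the growth bound. The choice $m=m^{t',\mu'}=\Phi_{t'\mu'}(m)$ and Lemma~\ref{lem:Z} give continuity at $(t',\mu')$ and the Lipschitz bound. By Lemma~\ref{lem:u}, the restriction of $m^{t,\mu}$ to $[s,T]$ is an equilibrium from $(s,m^{t,\mu}(s))$. Uniqueness then gives \eqref{flow}. \qed

\section{Proof of Statements in Section~\ref{sec:der}}\label{app:der}

\subsection{Proof of Theorem~\ref{thm:x}}

Write $Z_x=(Y_x,v_x)$ for $Z_{txm}$. By \eqref{feedback}, $v_x$ is a $C$-Lipschitz function of $Y_x$. So $Y_x$ solves an SDE with $C$-Lipschitz coefficients that do not depend on the initial point. Therefore
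\[
\|Z_{x'}-Z_x\|_{L^8}\le C|x'-x|,\qquad \|\dd_iZ_x\|_{L^8}\le C .
\]
Interpolation with the $L^2$ statements of Lemma~\ref{lem:Z} proves the assertions in $L^4$.

Let $x'=x+\epsilon e_j$. Subtracting the linear problems in \eqref{DZ} at $x'$ and $x$ gives
\[
\frac{\dd_iZ_{x'}-\dd_iZ_x}\epsilon=R_{tQ_{x'}}\Big(0;0,\frac{Q_{x'}-Q_x}{\epsilon}\,\dd_iZ_x\Big).
\]
The last argument equals
\[
\int_0^1D_z^3F\big(Z_x+\theta(Z_{x'}-Z_x),m\big)\Big[\dd_iZ_x,\frac{Z_{x'}-Z_x}\epsilon\Big]d\theta .
\]
The tensor $D_z^3F$ is bounded and both of its vector arguments converge in $L^4$, so this expression converges in $\hr$. Its limit $D_z^3F(Z_x,m)[\dd_iZ_x,\dd_jZ_x]$ is bounded and continuous in $(t,x,m)$ for the same reason. Lemma~\ref{lem:R}(i) completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Define the random function
\[
\Gamma(a):=\int_0^1\dn h\big(s,\Xi(s),m(s)+\theta(m'(s)-m(s))\big)(a)\,d\theta,\qquad a\in\br^n,
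\]
where $(s,\omega)$ is suppressed. By \eqref{flat}, the left side of \eqref{increment} is $\int\Gamma\,d(m'(s)-m(s))$. Put $Y_y:=Y_{tym'}$. Inserting \eqref{split} gives \eqref{increment}, with
\[
K_{h\Xi}X:=\te\Big[\int_0^1D\Gamma\big(\ty+\theta(\ty'-\ty)\big)d\theta\;\widetilde X\Big],\qquad
k_{h\Xi}(y):=\te\big[\Gamma(\ty_y)-\Gamma(\ty_0)\big].
\]
Here all processes are evaluated at the same time $s$.

In both cases $|D^2\Gamma|\le C$. For $h=G$, the blocks of $D\Gamma$ are bounded by $L,L_x,L_v,L_g$, respectively, and the $\beta$-block vanishes under (H3$'$). This gives the domination in (i). For $h=F$, estimate \eqref{growth} gives
\[
|D\Gamma(a)|\le C\big(1+|\Xi(s)|+|m(s)|_2+|m'(s)|_2+\ell|a|\big).
\]
The bound on $K_{F\Xi}$ follows by the Cauchy--Schwarz inequality. Both operators are strongly continuous in $\alpha$, by dominated convergence.

The derivatives of the kernel are
\begin{equation}\label{Dk}
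\begin{aligned}
\dd_ik_{h\Xi}&=\te\big[D\Gamma(\ty_y)\,\dd_i\ty_y\big],\\
\dd_{ij}k_{h\Xi}&=\te\big[D^2\Gamma(\ty_y)[\dd_i\ty_y,\dd_j\ty_y]+D\Gamma(\ty_y)\,\dd_{ij}\ty_y\big].
\end{aligned}
\end{equation}
To justify these formulas, work with the measure $\rho\otimes\mathbb P\otimes\widetilde{\mathbb P}$. By Theorem~\ref{thm:x}, the difference quotients of $\ty_y$ converge in $L^4$, and those of $\dd_i\ty_y$ converge in $L^2$. Their limits are bounded and continuous in $(\alpha,y)$ in the same spaces. The factor $D^2\Gamma$ is bounded. For $h=G$, the factor $D\Gamma(\ty_y)$ is bounded. For $h=F$, it is continuous in $(\alpha,y)$ as an element of $L^2$, with norm at most $C(N+\ell|y|)$. H\"older's inequality and dominated convergence therefore give \eqref{Dk}, joint continuity and the stated sizes, in $L^2$ for $G$ and in $L^1$ for $F$. \qed

\subsection{Proof of Theorem~\ref{thm:mu}}

Let $Q=Q[Z,Z';m']$ and $\mathcal KX:=R^x_{tQ}(0;K_{GZ}X)$. By \eqref{secant} and \eqref{increment},
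\[
(I-\mathcal K)(Y'-Y)=R^x_{tQ}\big(0;k_{GZ}[\mu'-\mu]\big).
\]
Lemmas~\ref{lem:R}(ii) and \ref{lem:split}(i) give $\|\mathcal KX\|_w\le q\|X\|_w$. So $(I-\mathcal K)^{-1}=\sum_{j\ge0}\mathcal K^j$ is uniformly bounded, and it is strongly continuous in $\alpha$ by \eqref{inverse}. With $Q'=Q[\Theta,\Theta';m']$, set
\[
k_Y:=(I-\mathcal K)^{-1}R^x_{tQ}(0;k_{GZ}),\qquad k_\Theta:=R_{tQ'}\big(0;K_{G\Theta}k_Y+k_{G\Theta}\big).
\]
All the operators here are independent of $y$, uniformly bounded and strongly continuous in $\alpha$. They therefore preserve kernels of size $1$ and commute with integration in $y$. This proves the first identity. The second follows from \eqref{secant} and \eqref{increment} applied to $\Theta$. \qed

\section{Proof of Statements in Section~\ref{sec:V}}\label{app:V}

\subsection{Proof of Theorem~\ref{thm:V}}

The assertions on $V$, $D_xV$ and $D_x^2V$ follow from \eqref{value} and Lemmas~\ref{lem:u} and \ref{lem:mfg}.

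For the measure derivative, let $\bar D:=\int_0^1D_zF(\Theta+\theta(\Theta'-\Theta),m')\,d\theta$. This element of $\hr$ is continuous in $\alpha$, and $\|\bar D\|\le CN$. By Lemma~\ref{lem:split} and Theorem~\ref{thm:mu},
\begin{align*}
V(t,x,\mu')-V(t,x,\mu)&=\langle\bar D,\Theta'-\Theta\rangle+\e\int_{[t,T]}\big(F(\Theta,m')-F(\Theta,m)\big)d\rho\\
&=k_V[\mu'-\mu],
\end{align*}
where
\begin{equation}\label{kV}
k_V:=\langle\bar D,k_\Theta\rangle+\e\int_{[t,T]}\big(K_{F\Theta}k_Y+k_{F\Theta}\big)d\rho
\end{equation}
is a real kernel of size $N+\ell|y|$.

Given $\bar\mu\in\pr_2$, take $\mu'=\mu+\epsilon(\bar\mu-\mu)$, and choose $\xi'$ of law $\mu'$ with $\xi'\to\xi$ as $\epsilon\downarrow0$. Dominated convergence gives
\[
\frac{V(t,x,\mu')-V(t,x,\mu)}\epsilon\longrightarrow\int k_V(t,x,\xi,\xi,y)\,(\bar\mu-\mu)(dy).
\]
Subtracting the limits for $\bar\mu=\delta_y$ and $\bar\mu=\delta_0$ shows that $k_V(t,x,\xi,\xi,y)$ depends on $\xi$ only through $\mu$. Hence
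\[
\dn V(t,x,\mu)(y)=k_V(t,x,\xi,\xi,y).
\]
A convergent sequence in $\pr_2$ is the sequence of laws of a convergent sequence in $L^2_{\f_0}$. So this function and its first two derivatives in $y$ are jointly continuous. The size of $k_V$ gives \eqref{class}, with $\ell=1$ in general and with $\ell=0$ under (H4). \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

The integrand of $\mathscr IU$ is jointly continuous and is $O(1+|y|^{2+\ell})$, locally uniformly in $(t,x,\mu)$. This gives continuity on $[0,T]\times\br^n\times\pr_{2+\ell}$.

By \eqref{flat}, the numerator in the limit equals $\e[\phi_\epsilon(Y(s+\epsilon))-\phi_\epsilon(Y(s))]$, where
\[
\phi_\epsilon(y):=\int_0^1\dn U\big(s+\epsilon,x,m(s)+\theta(m(s+\epsilon)-m(s))\big)(y)\,d\theta .
\]
Apply It\^o's formula to the deterministic $C^2$ function $\phi_\epsilon$. The stochastic integrand is $O(1+\sup|Y|^2)$, so the stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality. The numerator is thus
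\[
\e\int_s^{s+\epsilon}\Big\{b_U\cdot D\phi_\epsilon+\tfrac12\tr\big[\sigma\sigma^\top D^2\phi_\epsilon\big]\Big\}(\tau,Y(\tau),m(\tau))\,d\tau .
\]
This integrand is $O(1+\sup|Y|^{2+\ell})$, uniformly in $\epsilon$. Divide by $\epsilon$ and use dominated convergence. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:master}

Take $\ell=0$ for (i) and $\ell=1$ for (ii). By Theorem~\ref{thm:V}, $V\in\cl_\ell$. Fix $\mu\in\pr_{2+\ell}$ and $\xi$ of law $\mu$. We use twice that a continuous function of time with a continuous right derivative is $C^1$.

\emph{Existence.} The terminal condition holds by definition. Let $t<T$, $m=m^{t,\mu}$ and $(X,v)=Z_{txm}$. By Lemma~\ref{lem:u},
\[
u(t,x,m)=\e\Big[\int_t^{t+\epsilon}f(s,X(s),m(s),v(s))\,ds+u(t+\epsilon,X(t+\epsilon),m)\Big].
\]
By \eqref{feedback}, $v$ has a version that is continuous on $[t,T)$ and is $O(1+\sup|X|)$, with $v(t)=\hv(t,x,\mu,D_xV(t,x,\mu))$. Apply It\^o's formula to the $C^2$ function $u(t+\epsilon,\cdot,m)$. Dominated convergence gives
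\[
\frac{u(t+\epsilon,x,m)-u(t,x,m)}\epsilon\longrightarrow-\mathscr HV(t,x,\mu).
\]
By \eqref{feedback} and \eqref{flow}, $Y_{t\xi m}$ solves \eqref{mkv} with $U=V$. Again by \eqref{flow},
\begin{align*}
V(t+\epsilon,x,\mu)-V(t,x,\mu)={}&\big[u(t+\epsilon,x,m)-u(t,x,m)\big]\\
&-\big[V(t+\epsilon,x,m(t+\epsilon))-V(t+\epsilon,x,\mu)\big].
\end{align*}
By Lemma~\ref{lem:chain}, the right derivative of $V$ in $t$ is $-\mathscr HV-\mathscr IV$. This is continuous on $[0,T]\times\br^n\times\pr_{2+\ell}$. So $\dd_tV$ exists and is continuous there, and \eqref{master} holds.

\emph{Uniqueness.} Let $U\in\cl_\ell$ solve \eqref{master} on $\pr_{2+\ell}$. Let $(Y,m)$ solve \eqref{mkv}, and put $\bar u(s,x):=U(s,x,m(s))$. By Lemma~\ref{lem:chain}, the right derivative of $\bar u$ in $s$ is
\[
(\dd_tU+\mathscr IU)(s,x,m(s))=-\mathscr HU(s,x,m(s)),
\]
which is continuous. Hence $\bar u\in C^{1,2}$, and $\bar u(T,\cdot)=g(\cdot,m(T))$.

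Consider Problem \eqref{control} for this flow $m$, with any initial value $\xi_0\in L^2_{\f_t}$, any control $v$, and the corresponding state $X$. It\^o's formula gives
\[
J_{t\xi_0}(v;m)-\e\,\bar u(t,\xi_0)=\e\int_t^T\big\{D_x\bar u\cdot b+f-H(s,X,m,D_x\bar u)\big\}ds\ge0 .
\]
The stochastic integral has mean zero because its integrand is $O(1+\sup|X|^2)$. Equality holds for the Lipschitz feedback $v=\hv(s,X,m,D_x\bar u(s,X))$.

Taking $\xi_0=\xi$ shows that $Y$ is the optimal state against its own flow of laws. So $m=m^{t,\mu}$ by Lemma~\ref{lem:mfg}. Taking $\xi_0=x$ then gives $U(t,x,\mu)=u(t,x,m^{t,\mu})=V(t,x,\mu)$. Since $\pr_{2+\ell}$ is dense in $\pr_2$ and both functionals are continuous, $U=V$. \qed

\end{document}
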